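# Service Provisioning in the Edge-cloud Continuum with $1+\varepsilon$ Total Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of service chains in a tree of datacenters. Any single chain fits in any datacenter, and a chain needs more CPU as it moves from its point of access towards the root. Cohen et al. solve every feasible instance after multiplying all capacities by the ratio between the largest and the smallest chain size. Classical rounding does so with a factor of 2.

We show that most of this extra capacity is unnecessary. For every fixed $\varepsilon>0$, we solve every feasible instance in polynomial time while increasing the *total* capacity by a factor of only $1+\varepsilon$. If each chain's size varies by a bounded factor along its path, we also keep every datacenter within a factor of $2+\varepsilon$. A second algorithm, which runs in $n^{O(\log\log n)}$ time on instances with $n$ datacenters and chains, keeps every datacenter within $1+\varepsilon$, except for one extra chain on an $\varepsilon$-fraction of the datacenters chosen in advance. Exceptions cannot be avoided, as a uniform factor below $3/2$ is NP-hard to achieve.

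## I. Introduction

Edge-cloud networks serve mobile users through chains of virtual network functions, hosted in a hierarchy of datacenters. A chain placed far from its user spends more of its delay budget in the network, and must compensate with more CPU. Deciding whether all chains fit is NP-hard. Efficient algorithms therefore rely on *resource augmentation*: they use more capacity than an optimal placement needs.

Cohen, Chiasserini, Giaccone and Scalosub [1] proved that their Bottom-Up (BU) algorithm solves every feasible instance if each capacity is multiplied by $R_{BU}=\hat C/\tilde\mu$. Here $\hat C$ is the largest CPU limit of a chain and $\tilde\mu$ is the smallest chain size. This ratio is unbounded.

A stronger baseline comes from scheduling on unrelated machines. The rounding of [2], [3] adds at most $\hat C$ to every datacenter, and so achieves a factor of 2. For general unrelated machines, 2 is optimal under the Almost-Exponential Time Hypothesis [4]. Factors close to 1 follow from [5], [6], but in time exponential in the number of datacenters that a chain can reach.

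In this work, we exploit two features of the model: each chain's options form an upward path, and moving a chain down never increases its size. Our contributions, for feasible instances on arbitrary trees and any fixed $\varepsilon>0$, are as follows.

- We give a polynomial-time algorithm whose extra capacity, summed over all datacenters, is at most an $\varepsilon$-fraction of the total capacity.
- When each chain's size varies by a bounded factor along its path, we also limit every datacenter to $1+\varepsilon$ times its capacity plus $\hat C$. This covers all instances with bounded $R_{BU}$.
- We show that the additive $\hat C$ is needed on only one datacenter in every $k$ consecutive ones, while the others need a factor of $1+\varepsilon$. For fixed $k$, this takes $n^{O(\log\log n)}$ time. The time is polynomial if the capacity that a chain can reach is at most $n^{O(1/\log\log n)}\hat C$.
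- We prove that a uniform factor below $3/2$ is NP-hard to achieve.

We do not obtain a uniform factor below 2 on all instances. Like the theorem of [1], our guarantees concern feasibility and not deployment cost.

Sec. II presents the model, Sec. III the problem and its hardness, and Sec. IV an overview. Sec. V simplifies the demands. Secs. VI and VII bound the individual and the total augmentation. Sec. VIII reviews related work, and Sec. IX concludes.

## II. Modeling the network and the chains

We use the model of [1].

### A. Network model

The datacenters $\mathcal S$ form a rooted tree. Datacenter $s$ has capacity $C_s$, and we write $C(X)=\sum_{s\in X}C_s$. If $t$ is $v$ or an ancestor of $v$, the *upward path* $\mathcal P(v,t)$ consists of the datacenters from $v$ to $t$, inclusive.

### B. Chains and allocations

Each chain $u\in\mathcal U$ enters at a point of access (PoA) $p^u\in\mathcal S$, and has a target delay and a CPU limit. The largest limit $\hat C$ is at most every capacity. A virtual machine (VM) given $\mu>a$ CPU units incurs delay $b/(\mu-a)$, where $a$ and $b$ are constants of the VM. The network delay grows with the distance from $p^u$.

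The allocation algorithm of [1] computes the set $\mathcal S_u$ of datacenters on which $u$ can meet its target. This set is an upward path starting at $p^u$. It also computes the least number $w_u(s)$ of CPU units that $u$ needs on each $s\in\mathcal S_u$. Like BU, our algorithms take these *sizes* as input. They use only the fact that

$$0<w_u(s)\le w_u(s')\le \hat C\qquad\text{whenever $s$ is below $s'$ in $\mathcal S_u$.}\tag{1}$$

Let $n=|\mathcal S|+|\mathcal U|$. We define the *reach* $\Lambda$ and the *stretch* $\rho$ by

$$\Lambda=\max\Big\{2,\ \max_u \frac{C(\mathcal S_u)}{\hat C}\Big\},\qquad \rho=\max_u\max_{s\in\mathcal S_u}\frac{w_u(s)}{w_u(p^u)}.$$

Note that $\rho\le R_{BU}$.

## III. The placement problem

A *placement* puts each chain $u$ on some $s\in\mathcal S_u$. The *load* $L_s$ is the total size of the chains on $s$. A placement is *feasible* if $L_s\le C_s$ for all $s$, and an instance is feasible if it has such a placement. The *overflow* of a placement is $\sum_s (L_s-C_s)^+$, where $x^+=\max\{x,0\}$.

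We use the following rounding result.

**Theorem 1** ([2], [3]). *Consider a fractional placement with loads $T_s$ that uses only pairs $(u,s)$ of size at most $\beta$, and any costs on these pairs. In polynomial time, one can find a placement that uses only these pairs, has loads at most $T_s+\beta$, and costs no more.*

Our first result limits what a uniform factor can achieve.

**Theorem 2.** *Consider feasible instances in which all PoAs are leaves, all capacities and CPU limits equal 2, and each chain has one VM. Finding a placement with $L_s<\frac32C_s$ for all $s$ is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in $2^{o(h)}\mathrm{poly}(n)$ time, where $h$ is the height of the tree.*

*Proof.* Loads are integers, so such a placement is feasible. It therefore suffices to show that deciding feasibility is hard.

We reduce from 3-dimensional matching, with disjoint sets $X_1,X_2,X_3$ of size $q$ and triples $T$ covering every element. This problem is NP-hard [7], and under ETH it has no $2^{o(|T|)}$-time algorithm [8].

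Number the elements $1,\dots,3q$, and give each element $e$ two values:

- for $e\in X_1\cup X_2$, let $e^{(1)}=10^e$ and $e^{(0)}=10^e+1$;
- for $e\in X_3$, let $e^{(1)}=10^e+2$ and $e^{(0)}=10^e$.

For a triple $(x,y,z)$, let $\pi^{(j)}=x^{(j)}+y^{(j)}$ and $v=\pi^{(1)}+z^{(1)}=\pi^{(0)}+z^{(0)}$.

*The tree.* Build a path of $6|T|$ datacenters, labeled in non-increasing order from the bottom. Each triple contributes the labels $\pi^{(0)},\pi^{(1)},v$. Each element $e$ that lies in $d_e$ triples contributes one label $e^{(1)}$ and $d_e-1$ labels $e^{(0)}$.

For each triple and each $j\in\{0,1\}$, attach two leaves $(x^{(j)},y^{(j)})$ and $(\pi^{(j)},z^{(j)})$ to the bottom of the path. Leaf $(f,f')$ is the PoA of two light chains, with values $f$ and $f'$, and of one heavy chain, with value $f+f'$. At the leaf, a light chain has size 1 and a heavy chain has size 2. On the path, every chain has size 2 and can use exactly the datacenters whose label is at least its value.

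*The delays.* Let each hop add 1 to the round-trip delay, and let $a=1/2$. Suppose a chain should reach the lowest $t\ge1$ path datacenters. Take $b=3t/2$ and delay budget $2t$ if it is heavy, and $b=3t/4$ and budget $3t/2$ if it is light. These parameters give the required sizes.

*Correctness.* The labels sum to the total value of the heavy chains, because the element labels sum to $\sum v$. In a feasible placement, each leaf sends up its heavy chain or both light chains. Each path datacenter hosts at most one chain, whose value is at most its label.

Comparing the sums shows that every leaf either sends only its heavy chain, or *splits* and sends only its light chains. Moreover, the values sent are exactly the labels, with multiplicity. Conversely, any such choice gives a feasible placement.

Given a perfect matching, split the leaves with $j=1$ for its triples, and those with $j=0$ for the other triples. The values sent are then exactly the labels.

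Given a feasible placement, call a triple *chosen* if its leaf $(\pi^{(1)},z^{(1)})$ splits. Each label $z^{(1)}$ occurs once, so each $z\in X_3$ lies in exactly one chosen triple. Counting the value $x^{(1)}+y^{(1)}$ shows that the number of splitting leaves $(x^{(1)},y^{(1)})$ equals the number of chosen triples that contain both $x$ and $y$. Each of the labels $x^{(1)},y^{(1)}$ occurs once, so the chosen triples form a perfect matching. ∎

## IV. Approach and main results

Our approach has three steps.

### A. Simplifying the demands

Sec. V rounds sizes to a constant number of types. It also lowers the top of each chain's path to one of logarithmically many *checkpoints*. Hall's theorem shows that a sparse supply of spare capacity repairs the damage.

### B. Bounding each datacenter

Sec. VI gives a dynamic program, *Divide-and-Match* (DM), that assembles a solution from pieces of the tree. It records only approximate numbers of chains crossing each boundary, and spare capacity absorbs the errors.

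### C. Bounding the total

Sec. VII uses coarser records, so that DM runs in polynomial time, and charges the errors to the overflow.

The table compares the guarantees for feasible instances, with $\varepsilon$ and $k$ fixed. The set $Z$ is any set that meets every upward path of $k$ datacenters.

| Result | Bound on $L_s$ | Overflow | Time |
|---|---|---|---|
| BU [1] | $R_{BU}C_s$ | $(R_{BU}-1)C(\mathcal S)$ | polynomial |
| [2], [3] | $C_s+\hat C$ | $\hat C\lvert\mathcal S\rvert$ | polynomial |
| Theorem 9 | $(1+\varepsilon)C_s$, plus $\hat C$ on $Z$ | $\varepsilon C(\mathcal S)+\hat C\lvert Z\rvert$ | $(\log n)^{O(\log\Lambda)}\mathrm{poly}(n)$ |
| Theorem 12 | none | $\varepsilon C(\mathcal S)$ | polynomial |
| Theorem 13 | $(1+\varepsilon)C_s+\hat C$ | $\varepsilon C(\mathcal S)$ | polynomial for bounded $\rho$ |

## V. Simplifying the chain demands

### A. Preliminaries

Scale so that $\hat C=1$. No load can exceed $n$, so we may truncate all capacities at $n$. Thus $1\le C_s\le n$ and $\Lambda\le n^2$.

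Fix $\varepsilon\in(0,1]$ and a set $Z$ that meets every upward path of $k$ datacenters. Let $Z_s=1$ if $s\in Z$, and $Z_s=0$ otherwise. Put

$$\delta=\frac1{\lceil 7/\varepsilon\rceil},\qquad \varphi=\frac{\delta^4}{4k},\qquad \gamma=\frac\varphi4 .$$

We express demands in *units*. A unit of type 0 has size $a_0=\delta/n$. For each integer $c$ with $1/\delta<c\le1/\delta^2$, a unit of type $c$ has size $a_c=c\delta^2$. Let $\nu_c=2/a_c$.

*Booking* chain $u$ at $s\in\mathcal S_u$ creates the following units.

- If $w_u(s)\le\delta$, it creates $\lceil w_u(s)/a_0\rceil$ units of type 0.
- Otherwise, it creates one unit of type $\lceil w_u(s)/\delta^2\rceil$.

There are at most $n^2$ units in total. A *slot* of type $c$ has size $a_c$ and hosts one unit of that type. Datacenter $s$ may open any collection of *regular* slots of total size at most $(1+2\delta)C_s$. In particular, it opens at most $\nu_cC_s$ regular slots of type $c$.

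### B. Checkpoints

Let $D(s)$ be the capacity of the path from $s$ to the root, and let $I(s)=(D(s)-C_s,\,D(s)]$. Along an upward path, these intervals are disjoint and adjacent.

A datacenter $t$ at or above $v$ is a *checkpoint of $v$* if both of the following hold:

- $C(\mathcal P(v,t))\le\Lambda$;
- $I(t)$ contains a multiple of some power $2^r>\gamma\, C(\mathcal P(v,t))$, where $r\in\mathbb Z$.

A checkpoint $t$ of $v$ is a checkpoint of every datacenter in $\mathcal P(v,t)$. Every PoA is a checkpoint of itself.

When $u$ is booked at $s$, the *deadline* of its units is the highest checkpoint $t$ of $p^u$ in $\mathcal P(p^u,s)$. Their *window* is $\mathcal P(p^u,t)$, and their *label* is $(c,t)$, where $c$ is their type.

**Lemma 3.** *Each datacenter has $O(\gamma^{-1}\log\Lambda)$ checkpoints. If $u$ is booked at $s$ with deadline $t$, then*

$$C\big(\mathcal P(p^u,s)\setminus\mathcal P(p^u,t)\big)\le2\gamma\,C(\mathcal P(p^u,s)).$$

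*Proof.* Consider the checkpoints $t$ of $v$ with $2^i\le C(\mathcal P(v,t))<2^{i+1}$. Their intervals lie in a range of length $2^{i+1}$, and each contains a multiple of the least power of two above $\gamma2^i$. Hence there are at most $2/\gamma+1$ of them. Summing over $0\le i\le\log_2\Lambda$ gives the first claim.

For the second claim, let $g$ be the least power of two above $\gamma C(\mathcal P(p^u,s))$. The intervals of the datacenters above $t$, up to $s$, contain no multiple of $g$, since $t$ is the highest checkpoint. Their total length is therefore less than $g$, and $g\le2\gamma C(\mathcal P(p^u,s))$. ∎

### C. Spare slots

**Lemma 4.** *For any $J\ge1$, one can allot* spare *slots to the datacenters, divided into a* main family *and families $0,\dots,J$, with the following properties.*

1. *The spare slots at $s$ have total size at most $2\delta C_s+Z_s$, and at most $\nu_cC_s$ of them have type $c$.*
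2. *For each type $c$, every upward path $P$ holds at least $\lfloor\varphi\nu_cC(P)\rfloor$ main slots, and at least $\lfloor\varphi\nu_cC(P)/(J+1)\rfloor$ slots of each other family.*

*Proof.* We first explain how to *deal* a pool of slots into $m$ groups. Number the slots at each datacenter consecutively, continuing from the last number used by its ancestors, and group them by residue modulo $m$. The numbers on an upward path are consecutive. So if the path holds $b$ slots of the pool, it holds at least $\lfloor b/m\rfloor$ of each group.

Give each $s$ a pool of $\lfloor\delta C_s\rfloor+Z_s$ untyped slots. Suppose $P$ holds $b$ of them. Since $|P|<k(|P\cap Z|+1)$,

$$\delta C(P)<\sum_{s\in P}\lfloor\delta C_s\rfloor+|P|<k(b+1).$$

Hence $b\ge\lfloor\delta C(P)/k\rfloor$. Deal this pool into two groups for each nonzero type. There are fewer than $\delta^{-2}$ such types, and each has $\nu_c<2/\delta$. So each group has at least $\lfloor\delta^3C(P)/(2k)\rfloor\ge\lfloor\varphi\nu_cC(P)\rfloor$ slots on $P$.

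Also give each $s$ a pool of $\lfloor nC_s\rfloor$ slots of type 0, and deal it into two groups. Each group has at least $\lfloor nC(P)/4\rfloor\ge\lfloor\varphi\nu_0C(P)\rfloor$ slots on $P$.

For every type, one group is the main family, and the other is dealt into families $0,\dots,J$. The first property follows from the sizes of the pools. ∎

### D. Preserving feasibility

**Lemma 5.** *If the instance is feasible, there are bookings and regular slots such that every unit can be matched to a distinct regular or main slot of its type in its window.*

*Proof.* Book every chain at its location in a feasible placement, and open one regular slot there for each of its units. Rounding increases the load of $s$ by at most $\delta C_s+\delta$, so these slots are allowed.

We check Hall's condition for each type $c$. Windows are connected. It therefore suffices to show that every connected set $X$ of datacenters holds at least as many slots as there are units with windows in $X$.

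The units booked inside $X$ are covered by its regular slots. Every other such unit is booked above the top datacenter $x$ of $X$. Among their chains, let $u$ have the highest booking, at $s$. Put $P=\mathcal P(p^u,x)\subseteq X$ and $Y=\mathcal P(p^u,s)\setminus P$.

By Lemma 3, $C(Y)\le2\gamma(C(P)+C(Y))$, and so $C(Y)\le4\gamma C(P)=\varphi C(P)$. All the remaining units are booked in $Y$, so there are at most $\lfloor\varphi\nu_cC(P)\rfloor$ of them. By Lemma 4, the main slots on $P$ cover them. ∎

We call this matching the *reference matching*. It is used only in the analysis.

**Lemma 6.** *Suppose all chains are booked, and all units are matched to distinct slots of their types in their windows. In polynomial time, one can find a placement in which $L_s$ exceeds the total size of the slots at $s$ by at most $\delta$.*

*Proof.* A window lies at or below the booking, so by (1) a chain is no larger anywhere in its window than the total size of its units. Place each chain of nonzero type at its slot. Split each other chain among the datacenters in proportion to its units, and apply Theorem 1 to these chains with $\beta=\delta$. ∎

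With regular and spare slots only, Lemmas 4 and 6 give

$$L_s\le(1+5\delta)C_s+Z_s.\tag{2}$$

## VI. Bounding the augmentation of each datacenter

### A. Pieces of the tree

Attach each chain as a new leaf below its PoA. Then insert auxiliary nodes between each datacenter and its children, so that every node has at most two children. The resulting tree has $O(n)$ nodes. Each added node inherits the checkpoints of the nearest datacenter above it.

A *piece* is a connected set of nodes with a designated *foot*. Only the foot may have children outside the piece. The *spine* consists of the datacenters on the path from the foot to the top of the piece.

A single node is a piece of *level* 0. We *join* an upper piece $A$ and a lower piece $B$ whose top is a child of the foot of $A$. The new foot is that of $B$ if $B$ has an outside child, and that of $A$ otherwise. The new level is one more than the larger of the two levels.

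The following decomposition is standard [9].

**Lemma 7.** *The tree can be built by joins, with final level $J=O(\log n)$. Pieces of equal level are disjoint.*

*Proof.* Call a rooted subtree *full*, and a rooted subtree minus one smaller rooted subtree *holed*.

A full piece with $m\ge2$ nodes has an edge whose removal leaves a holed piece and a full piece, each with at most $3m/4$ nodes.

In a holed piece, choose a node $v$ on the path from the foot to the top so that the holed parts above and below $v$ each have at most $m/2$ nodes. Join $v$ with the full subtree of its child off that path, then with the lower part, and then with the upper part. Skip any part that is empty.

Thus, the size shrinks by a constant factor every $O(1)$ levels. The pieces are nested or disjoint, and nested pieces have different levels. ∎

### B. The DM algorithm

A *plan* for a piece consists of bookings for its chains and slots at its datacenters. An *interface* is a pair $(o,i)$ of nonnegative integer vectors indexed by labels.

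- There are $o(c,t)$ *exits* with label $(c,t)$. Each accepts one of the piece's units of type $c$ whose deadline is $t$ or higher.
- There are $i(c,t)$ *guests* with label $(c,t)$. Each needs a slot of type $c$ on the spine, at or below $t$.

A plan *fits* $(o,i)$ if all its units and all the guests can be served simultaneously, with each unit taking an exit or a slot of its type in its window. This is a bipartite matching test.

An interface is *valid* if each exit label uses a checkpoint of the top node that lies outside the piece, and each guest label uses a checkpoint of the foot. By Lemma 3, valid interfaces involve $O(k\log\Lambda)$ labels for fixed $\varepsilon$.

Suppose $A$ and $B$ are joined, and their plans fit $(o_A,i_A)$ and $(o_B,i_B)$. Assume $i_B=0$ if $B$ has no outside child. Then, for every integer vector $0\le x\le i_A$, the union of the plans fits

$$\big(o_A+(o_B-x)^+,\ \ i_B+i_A-x\big).\tag{3}$$

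Indeed, we may drop $x$ guests from $A$ and give their slots to the units that took exits of $B$ with the same labels.

**Algorithm 1: DM.** Process the pieces in order of increasing level. For each piece:

1. Form the candidate plans.
   - For a chain, take every booking.
   - For a datacenter, take its main slots with every choice of at most $n^2$ regular slots per type.
   - For an auxiliary node, take the empty plan.
   - For a join, take every union of two plans stored for its parts.
2. For each interface in a prescribed family, apply a *storing rule* to keep at most one plan.

Finally, apply Lemma 6 to the plan stored for the whole tree and the interface $(0,0)$.

In this section, let

$$\theta=\frac{\varphi}{6(J+1)},\qquad \eta=\frac{\theta}{20J^2}.$$

The *grid* consists of 0 and the numbers $\lfloor(1+\eta)^r\rfloor\le4n^2$, for integers $r\ge0$. Every integer $0\le a\le2n^2$ has a grid value in $[a,(1+\eta)a]$.

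The prescribed family consists of all valid interfaces with entries on the grid. The storing rule for a piece of level $j$ adds the family-$j$ slots on its spine to each candidate, and keeps any resulting plan that fits. Pieces of equal level are disjoint, so no spare slot is added twice.

### C. Ensuring feasibility

The reference matching defines a valid interface $(o^*,i^*)$ for every piece. The vector $o^*$ counts, by label, the piece's units that are matched outside it. The vector $i^*$ counts the outside units that are matched inside it. These enter through the foot, and so are matched on the spine.

For a join, let $z$ count the units of $B$ matched in $A$. Then

$$o^*=o_A^*+o_B^*-z,\qquad i^*=i_B^*+i_A^*-z,\qquad 0\le z\le\min\{i_A^*,o_B^*\}.\tag{4}$$

Vector operations below are coordinatewise.

**Lemma 8.** *If the instance is feasible, then for each piece of level $j$, DM stores a plan for some interface $(o,i)$ with*

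$$o\le(1+\eta)^{2j+1}o^*,\qquad i\ge i^*+\lfloor\theta i^*\rfloor,$$

*where $i$ is zero wherever $i^*$ is zero.*

*Proof.* We use induction on $j$. We first find a candidate that fits $(o',i^*)$, for some integer vector $o'\le(1+\eta)^{2j}o^*$. For a single node, the reference bookings and slots provide one.

For a join, take the plans given by the induction hypothesis, and apply (3) with $x=z+\lfloor\theta z\rfloor$. By (4), $x\le i_A$ and $i_B+i_A-x\ge i^*$. So the union accommodates the guests $i^*$.

It remains to bound the exits. Write $1+\alpha=(1+\eta)^{2j-1}$, so that $\alpha\le4J\eta$. Fix a label and put $y=o_B^*-z$. Since $o_B$ is an integer,

$$o_B-x\le y+\lfloor\alpha(y+z)\rfloor-\lfloor\theta z\rfloor .$$

There are two cases.

*Case 1:* $\alpha z\le\eta y$. The right-hand side is at most $(1+\alpha+\eta)y$.

*Case 2:* $\alpha z>\eta y$. Then $\alpha(y+z)\le(\alpha^2/\eta+\alpha)z\le20J^2\eta z=\theta z$, so the right-hand side is at most $y$.

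In both cases, $o_A+(o_B-x)^+\le(1+\eta)(1+\alpha)(o_A^*+y)=(1+\eta)^{2j}o^*$. This gives the required candidate.

Now round $o'$ and $i^*+\lfloor\theta i^*\rfloor$ up to the grid, obtaining $o$ and $i$. Both vectors have the claimed properties. Moreover, $i\le(1+3\theta)i^*$, so $i-i^*\le\lfloor3\theta i^*\rfloor$.

We must still serve the additional guests $i-i^*$. Fix a type $c$ and a checkpoint $t$, and let $P$ be the part of the spine at or below $t$. The reference matching serves all type-$c$ guests with deadlines at or below $t$ on $P$. Hence there are at most $2\nu_cC(P)$ of them. The additional guests with these labels therefore number at most

$$\lfloor6\theta\nu_cC(P)\rfloor=\lfloor\varphi\nu_cC(P)/(J+1)\rfloor .$$

By Lemma 4, $P$ holds at least this many family-$j$ slots. These paths are nested, so Hall's condition holds, and the new slots serve all the additional guests. Thus some plan is stored for $(o,i)$. ∎

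*Run-time analysis.* For fixed $\varepsilon$, the grid has $O(k\log^4n)$ values. Hence each piece has $(k\log n)^{O(k\log\Lambda)}$ interfaces. A single node has polynomially many candidates, a join has one per pair of stored plans, and each test takes polynomial time.

For the whole tree, $(o^*,i^*)=(0,0)$. Lemma 8 and (2) now give the main result of this section, stated in the original units.

**Theorem 9.** *Fix $\varepsilon\in(0,1]$. Given a feasible instance and any set $Z$ that meets every upward path of $k$ datacenters, DM finds a placement with*

$$L_s\le(1+\varepsilon)C_s\quad(s\notin Z),\qquad L_s\le(1+\varepsilon)C_s+\hat C\quad(s\in Z).$$

*It runs in time $(k\log n)^{O(k\log\Lambda)}\,\mathrm{poly}(n)$. For fixed $k$, this is $n^{O(\log\log n)}$ on all instances, and polynomial when $\Lambda\le n^{O(1/\log\log n)}$.*

One choice of $Z$ is the smallest residue class of depths modulo $k$. It has at most $|\mathcal S|/k$ members and does not depend on the chains.

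The exponential dependence on $k$ is necessary. Taking $Z=\emptyset$ and $k=h+2$ in Theorem 2 rules out time $2^{o(k)}\mathrm{poly}(n)$ under ETH, for $\varepsilon<1/2$.

### D. Uniform factors

Choosing $Z$ to consist of the large datacenters gives a bound of the same form as that of [1].

**Corollary 10.** *Suppose every upward path of $k$ datacenters contains one of capacity at least $C'$. Within the time of Theorem 9, every feasible instance is solved with the uniform factor $R=1+\varepsilon+\hat C/C'$.*

The guarantee of Theorem 1 involves the smallest capacity in the whole tree, and $C'$ may be far larger. For example, if capacity grows linearly with the level, as in the evaluation of [1], then $k=O(1/\varepsilon)$ gives $R\le1+2\varepsilon$ at any height.

When the PoAs are leaves, we can also retain the classical factor of 2 everywhere.

**Corollary 11.** *Fix $\varepsilon\in(0,1]$, and suppose the instance is feasible and all PoAs are leaves. In time $(\log n)^{O(\log\Lambda)}\mathrm{poly}(n)$, one can find a placement with $L_s\le2C_s$ for all $s$, and $L_s\le(1+\varepsilon)C_s$ for all but $\varepsilon|\mathcal S|$ datacenters.*

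*Proof.* Let $Z$ consist of the non-leaves in the smallest residue class of depths modulo $\lceil2/\varepsilon\rceil$. Apply Theorem 9 with $k=\lceil2/\varepsilon\rceil+1$ and accuracy $\varepsilon'=\varepsilon/13$, and scale so that $\hat C=1$.

If $s\in Z$ has $L_s>2C_s$, then $C_s<1/(1-\varepsilon')$. Hence $L_s\le13/6$ and $L_s-2C_s\le2\varepsilon'$. While $L_s>2C_s$, move the smallest chain on $s$ to the child of $s$ on its path. That child is not in $Z$.

Before each move, $s$ holds at least three chains, so the moved chain has size below $3/4$. All the moved chains except the last have total size at most $2\varepsilon'$. By (1), each child of $s$ therefore stays within a factor of $1+3\varepsilon'$, except possibly one. That child stays within $1+3\varepsilon'+3/4<2$. At most $2|Z|\le\varepsilon|\mathcal S|$ datacenters exceed the factor $1+\varepsilon$. ∎

## VII. Bounding the total augmentation

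### A. A polynomial-time variant of DM

Take $k=1/\delta$, and let $Z$ be the smallest residue class of depths modulo $k$. We use only the main spare slots.

A plan may now also buy *vouchers*. A voucher of type $c$ has price $a_c$ and serves any one unit or guest of that type. Rule (3) remains valid.

Let $m=4(J+1)/\delta$. The prescribed family consists of the valid interfaces in which, for every type $c$, each of $o(c,\cdot)$ and $i(c,\cdot)$ has the form $q\,\mathbf v$. Here $q\le n^2$ is a positive integer, and $\mathbf v$ is a nonnegative integer vector with $\|\mathbf v\|_1\le m$.

The storing rule extends each candidate with the cheapest set of vouchers that makes it fit, and keeps the result of lowest total price. A maximum matching determines these vouchers. At the end, each used voucher becomes a slot at the PoA of the chain that it serves.

*Run-time analysis.* There are $d=O(\log n)$ checkpoints per node, and $m=O(\log n)$. For each type, each of the two vectors has at most $n^2\binom{d+m}{m}\le n^22^{d+m}$ possible values. The number of types is constant, so the algorithm runs in polynomial time.

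**Theorem 12.** *For every fixed $\varepsilon\in(0,1]$, a polynomial-time algorithm finds, for every feasible instance, a placement with*

$$\sum_{s\in\mathcal S}\max\{L_s,C_s\}\le(1+\varepsilon)\sum_{s\in\mathcal S}C_s .$$

*Proof.* Define the *traffic* of a piece as $\sum_{c,t}a_c\big(o^*(c,t)+i^*(c,t)\big)$. We claim that some plan stored for each piece fits $(o^*,i^*)$, at a price of at most $1/m$ times the total traffic of the piece and all its sub-pieces.

For a single node, the reference candidate fits $(o^*,i^*)$ at no cost. For a join, use induction and apply (3) with $x=z$. By (4), this gives a candidate that fits $(o^*,i^*)$, and its price is the sum of the prices of its parts. It remains to pass to an interface in the family.

Fix a type. Let $T$ be the number of reference exits, and let $q=\max\{1,\lceil T/m\rceil\}$. Order the checkpoints from lowest to highest, and obtain $o$ by rounding the *prefix sums* of $o^*$ down to multiples of $q$. Each prefix sum decreases by at most $q-1\le T/m$.

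An exit with a lower label accepts every unit that one with a higher label accepts. Hence the exits of $o^*$ can replace those of $o$. Conversely, the exits of $o$ together with $q-1$ vouchers can replace those of $o^*$.

Treat the guests symmetrically, with their own value of $q$, rounding the prefix sums of $i^*$ up. A slot that serves a guest also serves any guest with a higher label. Hence serving $i$ suffices to serve $i^*$. Conversely, serving $i^*$ and buying $q-1$ vouchers suffices to serve $i$.

The resulting interface $(o,i)$ belongs to the family. Our candidate fits it after paying at most $1/m$ times the traffic of the piece. The plan stored for $(o,i)$ is no more expensive, and it also fits $(o^*,i^*)$. This proves the claim.

The reference units have total size at most $2C(\mathcal S)$. At each level, a unit contributes to the exits of at most one piece and to the guests of at most one piece. The final price is thus at most $4(J+1)C(\mathcal S)/m=\delta C(\mathcal S)$.

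By Lemma 6 and (2), the overflow is at most

$$5\delta C(\mathcal S)+|Z|+\delta C(\mathcal S)\le7\delta C(\mathcal S)\le\varepsilon C(\mathcal S).\qquad∎$$

### B. Spreading the overflow

Vouchers may concentrate on a few datacenters. Bounded stretch lets us spread them out.

**Theorem 13.** *Fix $\varepsilon\in(0,1]$ and $\rho\ge1$. For every feasible instance of stretch at most $\rho$, a polynomial-time algorithm finds a placement with overflow at most $\varepsilon C(\mathcal S)$ and with $L_s\le(1+\varepsilon)C_s+\hat C$ for all $s$.*

*Proof.* Let $\sigma$ be the placement given by Theorem 12 with an accuracy $\xi$, chosen below. Let $\sigma^*$ be a feasible placement. Give the pair $(u,s)$ cost 0 if $s=\sigma(u)$, and cost $w_u(s)$ otherwise. We show that there is a cheap fractional placement with loads at most $(1+3\delta)C_s$.

Let $E_0$ be the set of datacenters that $\sigma$ loads above $(1+\delta)C_s$. Given $E_r$, let $U_r$ be the set of chains that $\sigma$ places on $E_r$, and let $V_r$ be their total size under $\sigma$. Form $E_{r+1}$ by adding to $E_r$ every datacenter $s$ on which $\sigma^*$ places more than $\delta C_s$ load from $U_r$.

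The overflow bound gives $V_0\le2\xi C(\mathcal S)/\delta$. Under $\sigma^*$, the chains of $U_r$ have total size at most $\rho V_r$. So the newly added datacenters have total capacity at most $\rho V_r/\delta$. They lie outside $E_0$, so their load under $\sigma$ is at most twice their capacity. Therefore $V_{r+1}\le(3\rho/\delta)V_r$.

Let $\sigma_r$ follow $\sigma^*$ on $U_r$ and $\sigma$ elsewhere. Its load on $s$ is at most

- $C_s$, if $s\in E_r$;
- $(1+2\delta)C_s$, if $s\notin E_{r+1}$;
- $(2+\delta)C_s$ otherwise, which happens for at most one $r$.

The average of $\sigma_0,\dots,\sigma_{1/\delta-1}$ thus has loads at most $(1+3\delta)C_s$. Its cost is at most $K\xi C(\mathcal S)$, where $K=(2\rho/\delta)(3\rho/\delta)^{1/\delta}$.

The algorithm finds a cheapest fractional placement with these load bounds by linear programming, and rounds it by Theorem 1. The resulting loads are as claimed. The overflow is at most that of $\sigma$ plus the total size of the moved chains, and so is at most $(1+K)\xi C(\mathcal S)$. Take $\xi=\varepsilon/(1+K)$. ∎

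## VIII. Related work

The model and the first feasibility guarantee are due to [1]. BU remains preferable when all sizes are nearly equal, and it is much faster than our algorithms.

The closest approximation schemes assume additional structure. Jansen, Maack and Solis-Oba [5] handle bounded treewidth, which includes trees of constant height. Lampis [6] rounds the counters of a tree dynamic program geometrically, an idea that our grid borrows. Applied directly, both methods have an exponent linear in the length of a chain's path. In Theorem 9, for fixed $k$, the exponent is logarithmic in the capacity of that path. Schwarz [10] treats trees in which sizes do not depend on the location and all paths reach the root.

For a path of equal machines with location-independent sizes, Maack, Pukrop and Rodriguez Rasmussen [11] give a uniform factor of $2-1/24$ and prove hardness below $9/8$. We do not improve their upper bound. Lemma 5 uses the same kind of Hall argument as their analysis of greedy placement.

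The objective in Theorem 12 is that of extensible bin packing, for which Coffman and Lueker [12] give an asymptotic approximation scheme with identical bins and no placement restrictions.

Several of our other tools have precedents. Aligning windows to a grid that depends on their length appears in Im, Li, Moseley and Torng [13]. Rounding prefix sums is a form of linear grouping [14], which Bansal et al. [15] used for demand profiles on a line. Our contribution is to combine these tools with sparse spare capacity, so that they apply to arbitrary trees with location-dependent sizes.

## IX. Conclusions

Every feasible instance of the model can be solved in polynomial time with $1+\varepsilon$ times the total capacity, whatever the chain sizes and the shape of the tree. In $n^{O(\log\log n)}$ time, the augmentation beyond $1+\varepsilon$ can be confined to one chain on each of a small, predetermined set of datacenters.

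Two questions remain open. One is whether Theorem 9 holds in polynomial time for unrestricted reach. The other is the best uniform factor achievable in polynomial time on all instances, which lies between $3/2$ and $2$ unless P = NP.
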